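# Certification by Invariance: A Complete Criterion for Validating Causal Effects Without the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An identification formula is only as credible as the causal graph behind it. Tests based on an instrument can validate a few formulas from data, chiefly backdoor and front-door adjustment. However, these tests assume faithfulness, and it has not been known how far such validation can go. We settle this question for discrete variables and any number of treatments, given environments that differ generically in how treatment is assigned. An effect can be certified, with no knowledge of the graph and no faithfulness assumption, if and only if the true graph is *reducible*: all treatments can be deleted by two simple rules. On reducible graphs, two environments suffice and there are uniformly valid confidence sets that shrink to the effect. On every other graph, including identifiable ones such as the napkin, every sound procedure abstains almost everywhere once the hidden variables have enough states. Shrinking confidence sets then have worst-case coverage tending to zero, even under faithfulness.

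## 1 Introduction

When the causal graph is known, the ID algorithm decides whether an effect is identifiable and returns a formula for it [Tian and Pearl, 2002; Shpitser and Pearl, 2006]. The formula rests on missing edges, and an analyst is rarely sure of these. It is therefore natural to ask when the data can vouch for the result.

An auxiliary cause of the treatment helps. If it is independent of the outcome given the treatment and some covariates, then those covariates form a valid adjustment set under faithfulness and a relevance condition [Entner et al., 2013]. Bhattacharya and Nabi [2022] gave an analogous test for the front-door model and observed that it is sufficient but not necessary. Shah et al. [2023] asked more generally whether limited side information can replace the graph. The existing answers treat one design at a time. To our knowledge, none determines the full set of effects that can be validated, or whether validation needs faithfulness.

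We study these questions when data come from environments that differ in their treatment policy. Examples are the arms of a randomized encouragement and the logs of two decision systems. The policies are unknown, may depend on hidden confounders, and are assumed to be generic. Every other mechanism is arbitrary, so exact cancellations are allowed. A procedure must return the true effect or abstain.

**Contributions** We introduce a graphical condition, *reducibility*, and prove that it marks the exact limit of such procedures. We then give an algorithm, *certification by invariance* (CBI), that attains this limit.

- *Completeness:* With two environments, CBI returns the effect on every reducible graph and is almost surely never wrong on any graph. It needs neither the graph nor the causal order.
- *Optimality:* On every other graph with sufficiently rich hidden variables, every sound procedure abstains almost everywhere. This holds for any fixed number of environments.
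- *Uniform inference:* Honest confidence sets can shrink exactly on reducible graphs, and assuming faithfulness does not enlarge this class. For one treatment, they shrink at the parametric rate.
- *Efficiency:* For one treatment, two invariance rules are complete, and CBI runs in time polynomial in the size of the probability table.

**Organization** Section 2 sets up the model, and Section 3 states the criterion. Section 4 presents CBI and its guarantees. Section 5 discusses earlier work, Section 6 gives examples, and Section 7 lists limitations. The main proofs are in the appendix.

## 2 Preliminaries

Let $V$ be a set of $n$ observed variables with $N$ joint configurations. Each variable has a finite alphabet with at least two states. Fix disjoint nonempty sets of treatments $X$ and outcomes $Y$, and a treatment value $x$.

**Definition 2.1** (System and policy). A *system* is a causal Bayesian network on $V$ and finitely many finite hidden variables, with a strictly positive conditional table for every variable outside $X$. A *policy* $K=(K_i)_{i\in X}$ supplies a table for each treatment given its observed and hidden parents. The policies form a product of simplices $\mathcal K$, whose dimension is the *policy dimension*.

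Write $P_K$ for the resulting law of $V$, and $\delta_x$ for the policy that always assigns $x$. The target is the effect
$$\tau(y)=P_{\delta_x}(y)=P(y\mid do(x)).$$
We observe $m$ environments $P^e=P_{K^e}$ from the same system. "Almost every" refers to Lebesgue measure.

The *graph* $\mathcal G$ of a system is its latent projection onto $V$, which has directed and bidirected edges. A *district* is a bidirected-connected component, and $\mathcal G[A]$ is the subgraph induced by $A$. The set $\mathrm{pa}(C)$ contains all observed parents of members of $C$, and may meet $C$. The ancestor set $\mathrm{an}(Y)$ includes $Y$.

A system on $\mathcal G$ is *canonical* if its hidden variables are independent $q$-state roots, one for each bidirected edge. Let $\Theta(\mathcal G,q,m)$ be the parameter space of a canonical system together with $m$ policies.

**Fact 2.2** (Tian and Pearl, 2002; Richardson et al., 2023). The kernels $Q[C]=P(v_C\mid do(v_{V\setminus C}))$, with $Q[\emptyset]=1$, satisfy:

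- **Q1.** $Q[C]$ depends on $v$ only through $C\cup\mathrm{pa}(C)$. It does not depend on the policy if $C\cap X=\emptyset$.
- **Q2.** $Q[C\cup C']=Q[C]\,Q[C']$ if $C,C'$ are disjoint and no bidirected edge joins them.
- **Q3.** $\sum_{v_i}Q[C]=Q[C\setminus i]$ if $i\in C$ has no child in $C$.

**Definition 2.3** (Sound certifier). A *certifier* is a measurable map from $(P^1,\dots,P^m)$ to a distribution on $Y$ or to the symbol $\bot$ (abstain). It is *sound* if, for every system and almost every $(K^1,\dots,K^m)$, it returns $\tau$ or $\bot$.

**Definition 2.4** (Honest confidence ball). A confidence ball computes a center $\hat\tau_s$ and radius $\rho_s$ from $s$ independent samples per environment. Its *coverage* at a system is $\Pr(\|\hat\tau_s-\tau\|_\infty\le\rho_s)$, taken over the samples and independent uniform policies. It is *honest* at level $1-\alpha$ on a class of systems if its coverage is at least $1-\alpha$ for every $s$ and every member of the class.

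## 3 Reducible Graphs

**Definition 3.1** (Reducibility). A vertex $i\in A$ is *removable* from $A\subseteq V$ if

- **R1.** $i\notin Y$ and $i$ has no child in $A$, or
- **R2.** $i\in X$ and $i$ has no child in its district of $\mathcal G[A]$.

Start from $V$ and delete removable vertices until none is left. The remaining set is the *core*. The graph is *reducible* if the core contains no treatment.

Rule R2 is the condition of Tian and Pearl [2002], also called primal fixability [Bhattacharya et al., 2022].

**Lemma 3.2.** The core does not depend on the order of deletion, so reducibility can be decided greedily in polynomial time.

*Proof.* A vertex removable from $A$ is removable from every subset of $A$ that contains it. By induction, no deletion sequence can remove a member of another sequence's final set. ∎

**Theorem 3.3** (Exactly the reducible effects can be certified).

(a) There is a sound certifier using two environments that returns $\tau$ for every system with a reducible graph and almost every pair of policies.

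(b) Suppose $\mathcal G$ is not reducible, $m\ge1$, and $q\ge mN+1$. Every sound certifier using $m$ environments abstains almost everywhere on $\Theta(\mathcal G,q,m)$.

*Intuition.* Each deletion sequence yields a formula. As the policy approaches $\delta_x$, this formula approaches $\tau$ in *every* system, whatever its graph. A formula that does not vary with the policy must therefore equal $\tau$, and two generic policies reveal whether it varies. If a treatment survives in the core, we can instead perturb the system so that $\tau$ moves while every observed environment stays fixed.

For one treatment, only R1 applies until the treatment is deleted. This gives a simple form of the criterion.

**Corollary 3.4.** The effect of a single treatment $X$ can be certified, in the sense of Theorem 3.3, if and only if no bidirected path in $\mathcal G[\mathrm{an}(Y)]$ joins $X$ to one of its children.

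## 4 Certification by Invariance

CBI searches a finite family of formulas that is defined without reference to a graph.

**Definition 4.1** (Program). A *program* fixes a total order on $V$ and transforms a positive distribution $p$ on variables $A$, starting with $A=V$ and ending with $A=Y$. Each step deletes one variable $i\notin Y$ by one of two operations.

- $\mathrm{Sum}(i)$ replaces $p$ by $\sum_{v_i}p$.
- $\mathrm{Fix}(i,S)$, for $i\in X\cap S$ and $S\subseteq A$, forms $g=\prod_{j\in S}p(v_j\mid \text{predecessors of } j \text{ in } A)$. It replaces $p$ by $p\cdot(\sum_{v_i}g)/g$, evaluated at $v_i=x_i$.

We write $\Phi(p)$ for the output.

For a single treatment with values $a$, we can instead build up tables $r_B(v_B\mid a)$ for the interventional laws of sets $B\subseteq V\setminus X$. There are two ways to add a variable $j$:

$$\textbf{Rule 1:}\quad h^e=P^e(v_j\mid v_B,a),\qquad\qquad \textbf{Rule 2:}\quad h^e=\sum_{a'}\frac{P^e(a',v_B,v_j)}{r_B(v_B\mid a')}.$$

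Comparing $h^1$ with $h^2$ under Rule 1 is the instrument test of Entner et al. [2013], which Maasch et al. [2024] use without assuming that all variables precede treatment. Under Rule 2 the comparison is a Verma constraint, of the kind tested by Bhattacharya and Nabi [2022].

---

**Algorithm 1** *Certification by Invariance (CBI)*

**Input:** $P^1,P^2,X,Y,x$. **Output:** a distribution on $Y$, or $\bot$.

1. If $|X|>1$, return $\Phi(P^1)$ for any program with $\Phi(P^1)=\Phi(P^2)$. If there is none, return $\bot$.
2. Otherwise, mark $\emptyset$ and set $r_\emptyset=1$.
3. Process the marked sets $B$ in order of size. For each $j\notin B\cup X$ and each rule, if $h^1=h^2$, mark $B\cup j$ and set $r_{B\cup j}=r_B\,h^1$.
4. If a marked set $B$ contains $Y$, return the $Y$-margin of $r_B(\cdot\mid x)$. Otherwise return $\bot$.

---

**High-Level Overview** For one treatment, CBI sorts variables into two classes. Rule 1 admits a variable whose observed conditional law is already causal. Rule 2 admits a variable that may be confounded with the treatment but does not respond to it given $B$.

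**Time Complexity** For one treatment, CBI makes at most $n2^n$ comparisons of cost $O(N)$ each. Since $2^n\le N$, it uses $O(N^2\log N)$ arithmetic operations. For several treatments it enumerates $2^{O(n^2)}$ programs, which is quasi-polynomial in $N$.

### 4.1 Correctness Guarantees

**Lemma 4.2** (Programs are accurate near full treatment). For every system, program and positive policy, $\|\Phi(P_K)-\tau\|_\infty\le1-P_K(x)$.

**Lemma 4.3** (Soundness). CBI is sound.

**Lemma 4.4** (Completeness). If the graph is reducible and both policies are positive, CBI does not abstain.

Lemmas 4.3 and 4.4 give Theorem 3.3(a). All three lemmas are proved in Appendix A.

**Remark 4.5** (Weaker assumptions for soundness). The program search in Line 1 applies to any $X$, and it remains sound in two further settings.

First, the environments may come from different systems. Agreement on a set of policy pairs of positive measure forces both sides to be constant, so the output is the effect in each system. The exclusion restriction is thus unnecessary for soundness.

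Second, one generic scalar is enough. Let $K^1$ be any positive policy, and obtain $K^2$ by multiplying all odds of assigning each $x_i$ by $t>0$. Then $\Phi(P^2)$ is rational in $t$ and tends to $\tau$ as $t\to\infty$. Hence the search is sound for all but finitely many $t$.

### 4.2 Finite-Sample Guarantees

The same criterion governs uniformly valid inference, even for an analyst who accepts faithfulness.

**Theorem 4.6** (Honest inference is possible exactly on reducible graphs).

(a) For every $d$ and $\alpha\in(0,1)$, there is a confidence ball using two environments that is honest at level $1-\alpha$ on all systems of policy dimension at most $d$. If such a system has a reducible graph, then $\rho_s=O_P(s^{-c})$ for all positive policies. The constant $c>0$ depends only on $d$ and the observed alphabets, and $c=1/2$ when $|X|=1$.

(b) Let $\mathcal G,m,q$ be as in Theorem 3.3(b), and let $d$ be the policy dimension of the canonical systems. Suppose $\rho_s\to0$ in probability almost everywhere on $\Theta(\mathcal G,q,m)$. Then the infimum of the coverage over systems of policy dimension $d$ tends to zero. This remains true over any subclass that is dense in the parameter space of each network.

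The systems that are faithful for almost every policy form such a subclass [Meek, 1995]. Both impossibility results are proved in Appendix B, and part (a) in Appendix C.

## 5 Comparison to Prior Methods

**Tests for Particular Designs** Auxiliary variables have been used to validate adjustment sets [Entner et al., 2013; Shah et al., 2022; Huber and Kueck, 2022] and front-door models [Bhattacharya and Nabi, 2022; Guo et al., 2023]. Shah et al. [2023] instead assume that the treatment's children are known. Bhattacharya et al. [2026] combine validity measures across candidate models. These methods rely on ordinary or Verma faithfulness and give sufficient conditions. Theorem 3.3 needs no faithfulness, covers every reducible graph, and has a converse. Several earlier tests do accept weaker auxiliary variables than ours, as Section 7 discusses.

**Identification From Graphs** Tian and Pearl [2002] derived the Fix operation for a known graph. Bhattacharya et al. [2022] and Guo and Nabi [2024] developed estimators for it, and the latter discuss marginalizing first. Freni et al. [2026] verify a proposed formula against a given graph. Jaber et al. [2019] give a complete identification algorithm for a given Markov equivalence class. Our result shows that Sum and Fix generate exactly the effects that can be certified when no graph is given.

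**Uniform Inference** Faithfulness alone does not give uniformly consistent causal inference [Robins et al., 2003], and strong faithfulness excludes many distributions [Uhler et al., 2013]. Peters et al. [2016] obtain confidence statements from invariance of the outcome's conditional law, without faithfulness. Karlsson and Krijthe [2023] use randomly varying mechanisms to detect confounding. Theorem 4.6 requires randomness only in the policy and determines the graphs on which honest inference is possible.

## 6 Worked Examples

| Graph | Identifiable | Certifiable | Certificate |
|---|---|---|---|
| $C\to X\to Y$, $C\to Y$ | yes | yes | Rule 2 for $C$, Rule 1 for $Y$ |
| $X\to M\to Y$, $X\leftrightarrow Y$ | yes | yes | Rule 1 for $M$, Rule 2 for $Y$ |
| $X\to M\to L\to Y$, $M\to Y$, $X\leftrightarrow L$, $M\leftrightarrow Y$ | yes | yes | Rules 1, 2, 1 for $M,L,Y$ |
| $X_1\to Y$, $Z\to X_2\to Y$, $X_1\leftrightarrow Z\leftrightarrow Y$ | yes | yes | Fix $X_2$, Sum $Z$, Fix $X_1$ |
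| $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$ | yes | **no** | none |

The third graph has neither a backdoor nor a front-door set. The fourth needs the two deletion rules to alternate.

**Invariance Alone Is Not a Certificate** The last graph is the napkin, whose identifying formula is
$$\frac{\sum_wP(w)P(x,y\mid z,w)}{\sum_wP(w)P(x\mid z,w)}.$$
Apply this formula to a different system. Let $W$ be a fair bit, let $Z=W$ with probability $3/4$, and let the policy depend only on $Z$. Let $Y=1$ with probability $3/4$ if $W=Z$, and with probability $1/4$ otherwise. The formula returns $1/2$ for every $z$ and every policy, while $\tau(1)=5/8$. It is invariant but wrong, because it lacks the property in Lemma 4.2. Theorem 3.3(b) shows that no other test repairs this.

## 7 Limitations and Future Work

Our results concern finite alphabets and positive mechanisms. Completeness assumes that the environments differ only in their policies. It does not cover auxiliary variables that affect mediators or are confounded with the treatment, both of which Bhattacharya and Nabi [2022] allow.

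The impossibility results need hidden variables with many states relative to the number of environments. They do not rule out pointwise identification under faithfulness.

The confidence balls require a bound on the policy dimension, and their constants are large. We report no experiments. Practical estimators, continuous variables, and the parametric rate for several treatments remain open.

# Appendix

## A Correctness of Algorithm 1

### A.1 Proof of Lemma 4.2

First we check that Fix returns a distribution. Its output is a sum, over values $a$ of $i$, of products of the conditionals of $p$. Factors indexed by $S$ use $v_i=a$, and the others use $v_i=x_i$. Sum over the variables after $i$ in reverse order, then over $a$, and then over the variables before $i$. The total is one.

Next, the current table on $A$ is always at least $P_K(v_A,x_{X\setminus A})$. This holds initially. Sum preserves it, and so does Fix, whose multiplier is at least one. Hence $\Phi(P_K)(y)\ge P_K(x,y)$.

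Policy entries are at most one, so also $\tau(y)\ge P_K(x,y)$. Since $\Phi(P_K)$ and $\tau$ both sum to one, each of their entries lies in the interval
$$[\,P_K(x,y),\;P_K(x,y)+1-P_K(x)\,].$$
This is the interval of Manski [1990], and its length is $1-P_K(x)$. ∎

### A.2 Proof of Lemma 4.3

Fix a system. A rational function $F$ on the interior of $\mathcal K$ is either constant or satisfies $F(K^1)\ne F(K^2)$ almost everywhere.

*Several treatments.* Apply this to the finitely many functions $K\mapsto\Phi(P_K)$. Outside a null set, every program that passes is constant in $K$. Let $K\to\delta_x$. By Lemma 4.2, the constant is $\tau$.

*One treatment.* Let $R_B(\cdot\mid a)$ be the true law of $V_B$ under $do(a)$, which is positive. Consider the finitely many functions $K\mapsto h$ given by the two rules with $R_B$ in place of $r_B$. Outside a null set, each one that agrees at $K^1$ and $K^2$ is constant. Let $K\to\delta_a$. Under either rule, the entry for $a$ tends to $R_{B\cup j}(\cdot\mid a)/R_B(\cdot\mid a)$. By induction on $|B|$, every marked set has $r_B=R_B$. ∎

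### A.3 Proof of Lemma 4.4

*Several treatments.* Use a topological order and follow a deletion sequence. Apply Sum for R1, and apply $\mathrm{Fix}(i,S)$ for R2, where $S$ is the district of $i$ in $\mathcal G[A]$.

We claim that the current table is $Q[A]$ with the deleted treatments set to $x$. This is well defined by Q1, because deleted non-treatments have no child in $A$. For Sum the claim is Q3.

For Fix, let $A_j$ be the initial segment of $A$ ending at $j$. By Q2 and Q3, the margin on $A_j$ is $Q[A_j\cap S]\,Q[A_j\setminus S]$. The product defining $g$ therefore telescopes to $Q[S]$. As $i$ has no child in $S$, the new table is $Q[A\setminus S]\,Q[S\setminus i]=Q[A\setminus i]$.

The core $A$ contains no treatment, and all its outside parents are treatments. By Q3, $Q[A]$ at $x$ is the law of $V_A$ under $do(x)$. Summing down to $Y$ gives a program that equals $\tau$ for every positive policy.

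*One treatment.* Take a topological order that starts with $\mathrm{an}(Y)$. For $j\in\mathrm{an}(Y)\setminus X$, let $B$ be the set of its predecessors other than $X$. Then $R_B=Q[B]$. We show that one rule, applied to $R_B$, gives the policy-free table $Q[B\cup j]/Q[B]$. If the algorithm reaches a set by several routes, let it keep the first table obtained. Outside the null set of A.2 all these tables equal $R_B$. On that null set, where two routes can disagree, let CBI fall back on the program search, which does not abstain by the argument above.

If $j$ precedes $X$, then $R_B=P(v_B)$ and Rule 2 gives $P(v_j\mid v_B)=Q[B\cup j]/Q[B]$.

Otherwise, let $S$ be the district of $X$ in $\mathcal G[\mathrm{an}(Y)]$. Put $C=(B\cup X)\cap S$ and $O=B\setminus S$.

- If $j\notin S$, Rule 1 gives $Q[O\cup j]/Q[O]$ by Q2.
- If $j\in S$, then $P(a,v_B,v_j)=Q[O]\,Q[C\cup j]$ and $R_B=Q[O]\,Q[C\setminus X]$. Since $X$ has no child in $S$, the factor $Q[C\setminus X]$ is free of $a$. By Q3, Rule 2 gives $Q[(C\cup j)\setminus X]/Q[C\setminus X]$.

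Both ratios equal $Q[B\cup j]/Q[B]$ by Q2. Hence $\mathrm{an}(Y)\setminus X$ is marked. ∎

## B Impossibility on Graphs That Are Not Reducible

Fix $\mathcal G,m,q$ as in Theorem 3.3(b), and write $\Theta=\Theta(\mathcal G,q,m)$. Name two states of each non-treatment $0$ and $1$. Let $D=(P^1,\dots,P^m)$ denote the data and let $T=\tau(0,\dots,0)$.

**Proposition B.1.** For every $\beta>0$, there is a distribution over systems, each with the same policy space as the canonical systems, with the following properties under independent uniform policies.

(i) The law of $D$ is within total variation $\beta$ of its law under the uniform distribution on $\Theta$.

(ii) Almost surely, the conditional law of $T$ given $D$ has no atoms.

We use known results on nested Markov models. Add to $\mathcal G$ a fixed vertex with $m$ states whose children are the treatments. Let $\mathcal N$ be the set of positive tuples $(P^1,\dots,P^m)$ in the nested Markov model of this graph.

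**Fact B.2** (Evans, 2018; Evans and Richardson, 2019). The set $\mathcal N$ is a smooth manifold, of some dimension $\nu$. The set of tuples generated by placing an unrestricted hidden variable on each bidirected edge also has dimension $\nu$.

The nested model is defined recursively by factorization over districts and summation of childless vertices [Evans, 2018, Definition 3.1]. Consequently $(Q^e[V])_e\in\mathcal N$ for any positive families $(Q^e[C])_{C\subseteq V}$ that satisfy Q1–Q3.

The tuple $D\in\mathbb R^{mN}$ is an average over the value of any one hidden variable. By Carathéodory's theorem, each hidden variable can in turn be restricted to $mN+1$ states, as in Rosset et al. [2018]. The polynomial map $\theta\mapsto D$ on $\Theta$ therefore has rank $\nu$ on an open set of full measure. Call the points of this set *regular*.

### B.1 Proof of Proposition B.1

**Step 1: The perturbation.** Let $A$ be the core. Let $S_1,\dots,S_k$ be the districts of $\mathcal G[A]$ that contain a treatment, so $k\ge1$. Let $H_l$ be the set of vertices of $S_l$ with no child in $S_l$. Since no vertex of $A$ is removable,

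- $H_l$ contains no treatment, and
- every vertex of $A$ has a directed path to $Y$ within $A$.

Let $v^\circ$ equal $x$ on $X$ and $0$ elsewhere. Define
$$f_l(v)=\prod_{h\in H_l}\big(\mathbf 1\{v_h=0\}-\mathbf 1\{v_h=1\}\big)\prod_{j\in\mathrm{pa}(S_l)}\mathbf 1\{v_j=v_j^\circ\}.$$

Let $\mathcal U_i$ be the joint state space of the hidden parents of treatment $i$. For $i\in X\cap A$ we have $|\mathcal U_i|\ge q$, and we introduce a parameter $\eta_i\in\mathbb R^{\mathcal U_i}$. Put
$$\Delta_l=f_l\prod_{i\in X\cap S_l}\ \sum_{u\in\mathcal U_i}\eta_i(u)\,K_i(x_i\mid v^\circ_{\mathrm{pa}(i)},u).$$
For $J\subseteq[k]$, write $S_J=\bigcup_{l\in J}S_l$. Starting from a canonical system, define
$$Q'[C]=\sum_{J:\,S_J\subseteq C}\ Q[C\setminus S_J]\prod_{l\in J}\Delta_l. \tag{1}$$

This family satisfies Q1, because each $S_l$ contains a treatment. It satisfies Q2, because each $S_l$ is bidirected-connected and so lies on one side of any split in Q2.

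For Q3, let $i\in C$ have no child in $C$, and consider the term for $J$. If $i\in S_l$ for some $l\in J$, then $i\in H_l$. The term depends on $v_i$ only through the difference of indicators in $f_l$, so it sums to zero. If $i\notin S_J$, the factors $\Delta_l$ are free of $v_i$, and Q3 applies to $Q[C\setminus S_J]$. The surviving terms add up to $Q'[C\setminus i]$.

**Step 2: A system that realizes it.** Fix a small $\gamma>0$, and restrict to canonical systems whose table entries are all at least $\gamma$. Define a channel on each $\mathcal U_i$ by
$$\Gamma(\omega\mid u)=(1-\gamma)\mathbf 1\{\omega=u\}+\gamma/|\mathcal U_i|.$$
Given a policy $\tilde K$, let $K=\Gamma\tilde K$ be the policy $K_i(\cdot\mid v_{\mathrm{pa}(i)},u)=\sum_\omega\Gamma(\omega\mid u)\tilde K_i(\cdot\mid v_{\mathrm{pa}(i)},\omega)$.

The factor $f_l$ forces each treatment in $S_l$, and its parents, to agree with $v^\circ$. Substituting $K$ into (1) therefore gives
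$$Q'[V](v)=\sum_\omega W(\omega,v)\prod_{i\in X}\tilde K_i(v_i\mid v_{\mathrm{pa}(i)},\omega_i),\qquad W=\sum_{J\subseteq[k]}W_J,$$
where
$$W_J=\prod_{l\in J}f_l\prod_{i\in X\cap S_J}\tilde\eta_i(\omega_i)\ \sum_up(u)\prod_{i\in X\setminus S_J}\Gamma(\omega_i\mid u_i)\prod_{j\notin X\cup S_J}p(v_j\mid v_{\mathrm{pa}(j)},u_j).$$
Here $u$ collects the canonical hidden variables, $u_j$ denotes the hidden parents of $j$, and $\tilde\eta_i(\omega)=\sum_{u'}\eta_i(u')\Gamma(\omega\mid u')$.

The term $W_\emptyset$ is bounded below by a positive constant depending on $\gamma$. Every other term is $O(\|\eta\|_\infty)$. So $W>0$ whenever $\|\eta\|_\infty<\varepsilon$, for a sufficiently small $\varepsilon$. The same expansion restricted to $C$ shows that every $Q'[C]$ is positive for positive $\tilde K$.

Number $V$ topologically, and let $W^{(t)}$ be the sum of $W$ over the non-treatments after $t$. We claim that $W^{(t)}$ depends only on $\omega$ and $v_1,\dots,v_t$. Consider each $W_J$.

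- If $S_J\subseteq\{1,\dots,t\}$, the summation just deletes the conditional tables after $t$.
- Otherwise, the last vertex $h$ of $S_J$ comes after $t$ and lies in some $H_l$, so it is not a treatment. Once the later non-treatments are summed out, $v_h$ appears only in its difference of indicators. The term sums to zero.

This proves the claim. It follows that $W^{(0)}$ is a positive law for $\omega$. For each non-treatment $t$, the ratio $W^{(t)}/W^{(t-1)}$ is a positive conditional table. For each treatment $t$, we have $W^{(t)}=W^{(t-1)}$.

These tables define a system that does not depend on $\tilde K$. Its hidden variables are the $\omega_i$, omitting any with a single state. Treatment $i$ has parents $\mathrm{pa}(i)$ and $\omega_i$. Under policy $\tilde K$, its observed law is $Q'[V]$.

Let $\theta$ consist of the canonical system and the policies $K^e=\Gamma\tilde K^e$, and let $\Theta_\gamma\subseteq\Theta$ be its range. The data $D(\theta,\eta)$ and effect $T(\theta,\eta)$ of the new system are polynomials. By Step 1, $D(\theta,\eta)\in\mathcal N$ in the interior of the domain. At $\eta=0$ it equals the canonical data.

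Draw the canonical system and $\eta$ uniformly from their ranges. Uniform policies $\tilde K^e$ then make $\theta$ uniform on $\Theta_\gamma$.

**Step 3: The effect moves.** Since $\Gamma\delta_x=\delta_x$, equation (1) gives
$$T(\theta,\eta)=\sum_{J\subseteq[k]}b_J\prod_{i\in X\cap S_J}\sum_u\eta_i(u),\qquad b_J=\sum_{v:\,v_X=x,\;v_Y=0}Q[V\setminus(X\cup S_J)]\prod_{l\in J}f_l.$$

We claim that the polynomial $b_{[k]}$ is not identically zero. Evaluate it at the boundary point where each non-treatment equals $0$ if all its observed non-treatment parents equal $0$, and equals $1$ otherwise.

Put $S=S_{[k]}$, and let $v$ contribute a nonzero term. Every non-treatment in $Y\cup\mathrm{pa}(S)$ then equals $0$. Take any non-treatment $h\in S$. Follow a directed path from $h$ toward $Y$ within $A$, stopping at the first vertex $z\in Y\cup\mathrm{pa}(S)$.

Every vertex after $h$ on this stretch lies outside $S$, because its predecessor is not in $\mathrm{pa}(S)$. It is a non-treatment, because $X\cap A\subseteq S$. A nonzero value at $h$ would thus propagate to $z$, which is impossible.

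So all non-treatments in $S$ equal $0$. By induction along the order, so do all other non-treatments. Only $v^\circ$ contributes, and $b_{[k]}=1$. This proves the claim.

**Step 4: The data do not determine the effect.** Choose a regular $\theta$ in the interior of $\Theta_\gamma$ with two further properties. First, $b_{[k]}\ne0$. Second, for each $i\in X\cap A$, the $m$ vectors $K_i^e(x_i\mid v^\circ_{\mathrm{pa}(i)},\cdot)$ and the all-ones vector are linearly independent. Almost every $\theta$ qualifies, since $|\mathcal U_i|\ge m+1$.

Choose $\eta_i^*$ orthogonal to these $m$ vectors, with entries summing to one. Along $\eta=t\eta^*$, every $\Delta_l$ vanishes in every environment, so $D$ is constant. Along the same line, $T$ is a nonconstant polynomial in $t$ with leading coefficient $b_{[k]}$.

For some small $t$, the derivative of this polynomial is nonzero and $\partial D/\partial\theta$ still has rank $\nu$. At that point, $(D,T)$ has rank $\nu+1$. Its Jacobian minors are polynomials, so it has this rank almost everywhere. The law of $(D,T)$ is therefore absolutely continuous on the $(\nu+1)$-dimensional manifold $\mathcal N\times\mathbb R$. This proves (ii).

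**Step 5: The law of the data barely changes.** As $\gamma\to0$, the relative volume of $\Theta_\gamma$ tends to one. Fix $\gamma$ so that it exceeds $1-\beta/2$.

Near a regular point, choose extra coordinates $z$ so that $\theta\mapsto(D(\theta,0),z(\theta))$ is a diffeomorphism. On a smaller neighborhood, the same holds with $D(\theta,\eta)$ for all small $\eta$. Take a continuous density with compact support there. By change of variables, its image converges in $L^1$ as $\eta\to0$, and so does the $D$-margin of its image.

The uniform density on $\Theta_\gamma$ is an $L^1$ limit of finite sums of such densities. Hence the law of $D(\theta,\eta)$ converges in total variation to that of $D(\theta,0)$. Decreasing $\varepsilon$ makes the distance at most $\beta/2$, which proves (i). ∎

### B.2 Proof of Theorem 3.3(b)

Use the distribution in Proposition B.1. By (ii), any function of $D$ equals $T$ with probability zero. A sound certifier returns $\tau$ or $\bot$ with probability one, by Fubini's theorem. It therefore abstains with probability one. By (i), it answers with probability at most $\beta$ under the uniform distribution on $\Theta$. Let $\beta\to0$. ∎

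### B.3 Proof of Theorem 4.6(b)

Use the same distribution. The samples are independent of $T$ given $D$. For any $\kappa>0$, the average coverage is therefore at most
$$\Pr(\rho_s>\kappa)+\mathbb E\Big[\sup_{c}\Pr\big(|T-c|\le\kappa\mid D\big)\Big].$$
By (i), the first term has limit superior at most $\beta$ as $s\to\infty$. By (ii) and dominated convergence, the second tends to zero as $\kappa\to0$. So for all large $s$, some system has coverage below $2\beta$.

For fixed $s$, coverage is a finite sum over possible samples. Each term is a probability, continuous in the system, times the indicator that $\tau$ lies in a closed ball. Coverage is thus upper semicontinuous. It stays below $2\beta$ on an open set of systems, and this set meets every dense subclass. Let $\beta\to0$. ∎

## C Proof of Theorem 4.6(a)

We use the inequality of Brudnyi and Ganzburg [1973]. Let $F$ be a polynomial of degree at most $L$ on a convex body $\mathcal K$ of dimension at most $d$. If $E\subseteq\mathcal K$ has relative volume $\lambda>0$, then
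$$\sup_{\mathcal K}|F|\le(4d/\lambda)^L\sup_E|F|. \tag{2}$$
In particular, for uniform $K$,
$$\Pr\Big(|F(K)|\ge(\zeta/4d)^L\sup_{\mathcal K}|F|\Big)\ge1-\zeta. \tag{3}$$

Let $\mathcal B^e$ be the set of positive distributions within $\ell_1$ distance $(4/\alpha)\sqrt{N/s}$ of the empirical law in environment $e$. The expected empirical $\ell_1$ error is at most $\sqrt{N/s}$. By Markov's inequality, both $P^e$ lie in their sets with probability at least $1-\alpha/2$.

### C.1 Any Number of Treatments

Fix a program, an outcome $y$, and $K^1$. Put $b=|\Phi(P^1)(y)-\tau(y)|$, and suppose $b>0$. Write
$$\Phi(P_K)(y)-\Phi(P^1)(y)=F_1(K)/F_2(K).$$
Here $F_2>0$ on the interior of $\mathcal K$, and both polynomials have degree at most a constant $L$ depending only on the observed alphabets.

Let $t=b/(2n)$ and $E=(1-t)\delta_x+t\mathcal K$, which has relative volume at least $t^d$. On $E$ we have $P_K(x)\ge1-nt$. By Lemma 4.2, $|F_1|\ge(b/2)F_2$ there. By (2),
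$$\sup_{\mathcal K}|F_1|\ge\frac b2\Big(\frac{t^d}{4d}\Big)^L\sup_{\mathcal K}F_2 .$$
Now apply (3) to $F_1$. With probability at least $1-\zeta$ over $K^2$,
$$b^{dL+1}\le2\Big(\frac{16d^2(2n)^d}{\zeta}\Big)^L\,\big|\Phi(P^2)(y)-\Phi(P^1)(y)\big|.$$

Take a union bound over programs and outcomes. With probability at least $1-\alpha/2$, every program satisfies
$$\|\Phi(P^1)-\tau\|_\infty\le C\,\|\Phi(P^1)-\Phi(P^2)\|_\infty^{1/(dL+1)},$$
where $C$ depends only on $d$, $\alpha$ and the observed alphabets.

Select the program that minimizes
$$w=\sup_{p\in\mathcal B^1,\;p'\in\mathcal B^2}\|\Phi(p)-\Phi(p')\|_\infty .$$
Report the center $\Phi(\hat p)$ for any $\hat p\in\mathcal B^1$, and the radius $2w+Cw^{1/(dL+1)}$. By the triangle inequality, this ball covers $\tau$ with probability at least $1-\alpha$.

On a reducible graph, some program agrees at $P^1$ and $P^2$ and is smooth near both. Thus $w=O_P(s^{-1/2})$, which gives $c=1/(2dL+2)$.

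### C.2 One Treatment

A *candidate* is a list of distinct non-treatments that contains $Y$, with a rule assigned to each. Let $B_l$ be the set of its first $l$ variables. Compute tables $h_l$ and $r_l=r_{l-1}h_l$ from the first sample by the assigned rules. In doing so, add one to every cell count and normalize each $h_l$ to a conditional distribution.

For any real table $p$ on $V$, put $z_l(a,\cdot)=p(a,v_{B_l})-h_l\,p(a,v_{B_{l-1}})$, and define the seminorm
$$\Lambda(p)=\sum_{l:\text{ Rule 1}}\|z_l(x,\cdot)\|_1+\sum_{l:\text{ Rule 2}}\Big\|\sum_a z_l(a,\cdot)\frac{r_{l-1}(\cdot\mid x)}{r_{l-1}(\cdot\mid a)}\Big\|_1 .$$

At $p=P_{\delta_x}$, only $a=x$ contributes. With all tables evaluated at $x$, this gives $\Lambda(P_{\delta_x})=\sum_l\|R_{B_l}-h_lR_{B_{l-1}}\|_1$. Moreover,
$$\|R_{B_l}-r_l\|_1\le\|R_{B_l}-h_lR_{B_{l-1}}\|_1+\|R_{B_{l-1}}-r_{l-1}\|_1 .$$
Summing over $l$ shows that $\Lambda(P_{\delta_x})$ bounds the error of the candidate's $Y$-margin.

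Condition on the first sample. Choose a linear functional $\ell$ with $|\ell|\le\Lambda$ and $\ell(P_{\delta_x})=\Lambda(P_{\delta_x})$. With one treatment, $K\mapsto\ell(P_K)$ is affine. By (3), with probability at least $1-\zeta$,
$$\Lambda(P_{\delta_x})\le(4d/\zeta)\,\Lambda(P^2).$$

Take $\zeta$ to be $\alpha/2$ divided by the number of candidates. Give each candidate the radius $(4d/\zeta)\sup_{p\in\mathcal B^2}\Lambda(p)$, and report the $Y$-margin of the candidate with the smallest radius. A union bound gives honesty.

On a reducible graph, consider the candidate constructed in A.3. With its population tables, $\Lambda(P^2)=0$. For Rule 1 this is immediate. For Rule 2, summing the rule over $v_j$ gives $\sum_aP^2(a,v_B)/R_B(v_B\mid a)=1$, so the two parts of the residual cancel. The fitted tables are smooth functions of the first sample's frequencies and have error $O_P(s^{-1/2})$. The reported radius is therefore $O_P(s^{-1/2})$. ∎
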